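# How to stop an ensemble that uses the maximum combining rule: sharp bounds on the probability of a different decision

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent and identical classifiers for $r$ classes, combined by the maximum rule, whose confidences have a known continuous distribution. Ferreira and Alexandre stop at the first confidence above a fixed level, and give limiting probabilities that the most confident classifier comes later. We find the exact worst-case probability that the *class* changes, for every $n$ and $r$. For $n\ge3$, their rule is minimax among all stopping rules with no larger expected size if and only if $r=2$. For every $r$ it is within $4\tau^4$ of the minimax value, where $\tau$ is the expected number of exceedances. With two classes and $kn$ evaluations on average, the minimax probability tends to $1-k+k\log k$. This remains the worst-case limit for independent, non-identical classifiers with known laws, evaluated in an adaptive order. For identical classifiers with an unknown distribution, a fixed number $m$ of classifiers is minimax if $r=2$ or $m\ge n/2$.

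**Keywords:** combining classifiers, ensembles, maximum combining rule, extreme values, minimax stopping

## 1 Introduction

The maximum rule lets the most confident member of an ensemble decide the class [8]. When the ensemble is large, one would like to reach the same decision after evaluating only part of it.

Ferreira and Alexandre [3] proposed stopping at the index $L_n$ of the first confidence above a high level. They compared it with the index $L_n^*$ of the largest confidence. For i.i.d. confidences whose expected number of exceedances tends to $\tau$, their main result (Proposition 4.1 of [3]) is

$$
\lim_{n\to\infty}P(L_n\le nk<L_n^*\le ns)=\frac{s-k}{1-k}\left(1-k+ke^{-\tau}-e^{-k\tau}\right),\qquad 0<k<s<1. \tag{1}
$$

They use it to assess the probability of a different decision.

Locations of high values have also been studied for stationary sequences [4]. The probability of stopping on the maximum is the subject of the full-information best-choice problem [5], which has versions with recall [10] and with non-identical distributions [1, 9]. These works concern the position of the maximum and not the class attached to it. For binary majority voting, Kalman and Moscovich [7] compute minimax stopping rules by linear programming. We use the same kind of criterion for the maximum rule, and obtain closed forms.

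Missing the most confident classifier is harmless when it agrees with the one already found. We therefore replace expression 1 by the best possible bound on a change of class, valid for every finite $n$. We then compare the rule of [3] with all other stopping rules. We know of no earlier sharp bound or minimax theorem for the class decided by the maximum rule.

Section 2 fixes the notation and section 3 describes the model. The results are stated and proved in section 4. Section 5 gives numerical examples and section 6 concludes.

## 2 Notation

There are $r\ge2$ classes and $n\ge2$ classifiers. On a pattern $X$, let $Y_i$ be the largest *a posteriori* probability returned by classifier $i$, which we call its *confidence*. Let $K_i\in\{1,\dots,r\}$ be the class that receives it. Throughout, the confidences have continuous distributions.

The decision $D_m$ of the first $m$ classifiers is the class $K_i$ of the most confident of them. In particular, $D_n=K_{L_n^*}$.

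A *stopping rule* is a stopping time $T\in\{1,\dots,n\}$ for the pairs $(Y_i,K_i)$, possibly using independent randomization. It returns $D_T$. Its *expected size* is $ET$ and its *disagreement* is $P(D_T\ne D_n)$.

We address three questions:

- How large can the disagreement of the rule of [3] be?
- Can another rule guarantee a smaller disagreement with the same expected size?
- What changes if the distribution of the confidences is unknown, or if the classifiers are not identical?

## 3 The model

Unless otherwise stated, the pairs $(Y_i,K_i)$ are i.i.d. and the distribution function $F$ of $Y_i$ is known. The variables $U_i=F(Y_i)$ are then uniform on $(0,1)$.

The dependence between class and confidence is described by the *profile*

$$
\pi(u)=(\pi_1(u),\dots,\pi_r(u)),\qquad \pi_c(u)=P(K_i=c\mid U_i=u).
$$

We allow any measurable map into the probability simplex. Every such map is realized by some classifier: take $Y_i>1/2$, assign it to class $K_i$, and share $1-Y_i$ among the other classes.

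Two kinds of profile will be extremal. The *uniform profile* has $\pi_c=1/r$ for all $c$. The *interval profile* of a partition $x_0\le\dots\le x_r=1$ has $\pi_c=1$ on $I_c=(x_{c-1},x_c]$.

Fix $p\in(0,1)$ and put $q=1-p$ and $\tau=nq$. The *level rule* $L_n$ of [3] is the first $i$ with $U_i>p$, or $n$ if there is none. Its expected size is

$$
\mu=\sum_{t=1}^{n}p^{t-1}=\frac{1-p^n}{q},
$$

which takes every value in $(1,n)$ as $p$ varies. Define

$$
\Delta_r=\sup_\pi P(D_{L_n}\ne D_n),\qquad \delta_r=\inf_T\sup_\pi P(D_T\ne D_n),
$$

where the infimum is over the rules with $ET\le\mu$ under every profile. Clearly $\delta_r\le\Delta_r$. The level rule is *minimax* if $\delta_r=\Delta_r$.

## 4 Theoretical results

We begin with a rearrangement lemma. For an integrable function $b\ge0$ on $(\alpha,1)$, let

$$
J(\pi)=\iint_{\alpha<u<v<1}\bigl(1-\langle\pi(u),\pi(v)\rangle\bigr)\,b(v)\,du\,dv .
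$$

**Lemma 4.1** *(i) If $b$ is nondecreasing, then*

$$
\max_\pi J(\pi)=\max_{\alpha=x_0\le\dots\le x_r=1}\ \sum_{c=1}^r(x_c-x_{c-1})\int_{x_c}^1 b(v)\,dv,
$$

*and the maximum is attained by an interval profile with $|I_1|\ge\dots\ge|I_r|$. If $b$ is strictly increasing, every maximizer has this form a.e. on $(\alpha,1)$, up to renaming the classes.*

*(ii) If $b$ is nonincreasing, the uniform profile maximizes $J$.*

**Proof:** Put $A_c(v)=\int_\alpha^v\pi_c$ and $S(v)=\frac12\sum_cA_c(v)^2$. Since $S'(v)=\int_\alpha^v\langle\pi(u),\pi(v)\rangle\,du$ a.e., maximizing $J$ amounts to minimizing $\int b\,dS$.

(i) Write $b(v)=\rho([\alpha,v))$ a.e., for a positive measure $\rho$. Then

$$
\int b\,dS=\int\bigl(S(1)-S(y)\bigr)\,\rho(dy).
$$

Rename the classes so that the masses $a_c=A_c(1)$ are nonincreasing. Let $\pi^*$ be the interval profile with $x_0=\alpha$ and $|I_c|=a_c$, and define $A_c^*$ and $S^*$ from it. Then $S^*(1)=S(1)$.

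For each $y$ and $j$, the sum of the $j$ largest $A_c(y)$ is at most $\min(y-\alpha,\,a_1+\dots+a_j)$. This minimum is the sum of the $j$ largest $A_c^*(y)$, and both vectors have total $y-\alpha$. Thus $A^*(y)$ majorizes $A(y)$. A vector that majorizes another has at least as large a sum of squares, with equality only if the two are permutations of each other [6]. Hence $S\le S^*$ and $J(\pi)\le J(\pi^*)$. The stated sum is the value of $J$ at an interval profile.

If $b$ is strictly increasing, $\rho$ has full support, so equality forces $S=S^*$ everywhere. At $y=x_j$, some $j$ classes then have total mass $a_1+\dots+a_j$ below $x_j$. They can have no mass above $x_j$, and the other classes have none below. So each class lies within one interval. There are as many nonempty intervals as classes of positive mass, so each nonempty interval carries exactly one class.

(ii) Write $b(v)=\rho((v,1])$ a.e., so that $\int b\,dS=\int S\,d\rho$. By Cauchy–Schwarz, $S(y)\ge(y-\alpha)^2/(2r)$, with equality for the uniform profile. $\triangle$

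We can now sharpen expression 1. The probability of an event concerning $L_n$ and $L_n^*$ is an integral. The sharp bound for a change of class on that event is the best $r$-term lower Riemann sum of the same integral.

**Proposition 4.2** *Let $\mathcal A$ be a nonempty set of pairs $(t,l)$ with $1\le t<l\le n$, and let*

$$
B_{\mathcal A}(x)=\sum_{(t,l)\in\mathcal A}p^{t-1}\,\frac{1-x^{n-t}}{n-t}.
$$

*Then $P_{\mathcal A}:=P((L_n,L_n^*)\in\mathcal A)=\int_p^1B_{\mathcal A}(x)\,dx$, and*

$$
\max_\pi P\bigl((L_n,L_n^*)\in\mathcal A,\ D_{L_n}\ne D_n\bigr)=\max_{p=x_0\le\dots\le x_r=1}\ \sum_{c=1}^r(x_c-x_{c-1})\,B_{\mathcal A}(x_c). \tag{2}
$$

*This value is strictly smaller than $P_{\mathcal A}$. It lies between $(1-\frac1r)P_{\mathcal A}$ and $(1-\frac1r)p^{-n}P_{\mathcal A}$.*

**Proof:** Fix $U_t=u$ and $U_l=v$ with $p<u<v$. Then $L_n=t$ and $L_n^*=l$ exactly when the first $t-1$ values are at most $p$ and the other $n-t-1$ values after $t$ are below $v$. Hence, on the event $(L_n,L_n^*)\in\mathcal A$, the pair $(U_{L_n},U_{L_n^*})$ has density

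$$
b(v)=\sum_{(t,l)\in\mathcal A}p^{t-1}v^{n-t-1},\qquad p<u<v<1.
$$

This function is nondecreasing and $\int_x^1b=B_{\mathcal A}(x)$, which gives the formula for $P_{\mathcal A}$. Given all the $U_i$, the two classes differ with probability $1-\langle\pi(u),\pi(v)\rangle$. Lemma 4.1(i) now gives expression 2.

The strict inequality holds because $B_{\mathcal A}$ is strictly decreasing. The lower estimate is the value at the uniform profile. For the upper estimate, use $p^nb(1)\le b\le b(1)$ and apply Lemma 4.1(ii) to the constant $b(1)$. $\triangle$

For $\mathcal A=\{t\le i<l\le j\}$, conditioning on the maximum of the first $i$ values gives

$$
P_{\mathcal A}=\frac{j-i}{n-i}\int_p^1 iu^{i-1}(1-u^{n-i})\,du=\frac{j-i}{n-i}\Bigl(1-p^i-\frac in(1-p^n)\Bigr).
$$

Its limit is expression 1. For small $\tau$, expression 2 gains the factor $1-1/r$ over it, and no further gain is possible.

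In [3], the quantity $1-k+ke^{-\tau}-e^{-k\tau}$ is also proposed as a bound for the probability that $L_n\le nk$ and the decisions differ. This leaves out the case $L_n<L_n^*\le nk$. The sharp bound is expression 2 with $\mathcal A=\{t\le nk,\ t<l\}$. Letting $n\to\infty$ and then $\tau\to0$, the quantity in [3] and the sharp bound behave, respectively, as

$$
k(1-k)\frac{\tau^2}{2}\qquad\text{and}\qquad\Bigl(1-\frac1r\Bigr)k\Bigl(1-\frac k2\Bigr)\frac{\tau^2}{2}.
$$

So for small $\tau$ the former can be exceeded when $k>2/(r+1)$.

From now on, $\mathcal A$ contains all pairs $t<l$. Expression 2 then equals $\Delta_r$, with

$$
B(x)=\sum_{t=1}^{n}p^{t-1}(1-x^{n-t}),\qquad (x-p)B(x)=1-x^n-(1-x)\mu. \tag{3}
$$

Each pair contributes at most $q^2/2$ to $P_{\mathcal A}$, so

$$
\Delta_r\le P(L_n<L_n^*)\le n^2q^2/4. \tag{4}
$$

We next compare the level rule with all other rules, including those that use the observed classes.

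**Proposition 4.3** *(i) For two classes the level rule is minimax, and*

$$
\delta_2=\Delta_2=1-\mu+(n-1)\Bigl(\frac\mu n\Bigr)^{n/(n-1)}. \tag{5}
$$

*If $n\to\infty$ and $\mu/n\to k\in(0,1)$, this tends to $1-k+k\log k$.*

*(ii) For every $r\ge2$, $\ \delta_r\ge\max\{\Delta_r/2,\ \Delta_r-4\tau^4\}$.*

*(iii) If $r\ge3$ and $n\ge3$, then $\delta_r<\Delta_r$.*

*Each lower bound in (i) and (ii) holds under a single profile, even for rules that know this profile.*

**Proof:** (i) By expressions 2 and 3, $\Delta_2$ is the maximum over $[p,1]$ of $1-x^n-(1-x)\mu$. This function is concave and vanishes at both ends. Its maximum is at $x=(\mu/n)^{1/(n-1)}$ and equals the right side of expression 5.

For this $x$, let $K_i=2$ if $U_i>x$ and $K_i=1$ otherwise. The event $\{T\ge i\}$ is independent of $U_i$. As in Wald's identity, every rule with $ET\le\mu$ therefore satisfies

$$
P(D_T=2)\le\sum_{i=1}^nP(T\ge i,\ U_i>x)=(1-x)ET\le(1-x)\mu.
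$$

Since $P(D_n=2)=1-x^n$, its disagreement is at least $\Delta_2$. The limit follows from $(n-1)(k^{1/(n-1)}-1)\to\log k$, which holds locally uniformly in $k$.

(ii) Assign each class to one of two groups by a fair coin, keeping the confidences. Two different classes are separated with probability $1/2$, so $\Delta_r\le2\Delta_2$. The profile used in (i) then gives $\delta_r\ge\Delta_2\ge\Delta_r/2$.

For the second bound we may assume $\tau\le1/4$, since otherwise it follows from expression 4. On $(p,1)$ take a maximizing interval profile with $|I_1|\ge\dots\ge|I_r|$. On $(0,p]$ take the uniform profile. Put $\lambda=1-x_1$, and define the *gain* of a rule by

$$
\Gamma(T)=P(D_T=D_n)-\lambda ET.
$$

Let $w_m$ be the gain of the level rule in an ensemble of $m$ classifiers. Conditioning on the first classifier gives

$$
w_0=1,\qquad w_{m+1}=pw_m+\sum_{c=1}^r|I_c|\,x_c^m-\lambda. \tag{6}
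$$

We have $w_n=1-\Delta_r-\lambda\mu$. Expression 4, applied to $m$ classifiers, gives $w_m\ge1-m\lambda-m^2q^2/4$.

Let $M_t=\max_{i\le t}U_i$, with $M_0=0$. Set $W_t=w_{n-t}$ if $M_t\le p$, and $W_t=x_c^{n-t}$ if $M_t\in I_c$. Then $W_t-\lambda t$ is a supermartingale. When $M_t\le p$, this is expression 6. When $M_t\in I_c$, it follows from $1-x_c\le\lambda$, which gives

$$
x_c^{m+1}+\sum_{j>c}|I_j|\,x_j^m-\lambda\le x_c^{m+1}.
$$

Let $Z_t$ be the conditional probability of $D_t=D_n$ given the first $t$ pairs. If $M_t>p$, then $Z_t=W_t$. If $M_t=u\le p$ and $D_t=c$, then with $m=n-t$,

$$
Z_t=p^m+x_c^m-x_{c-1}^m-\Bigl(1-\frac1r\Bigr)(p^m-u^m).
$$

Here $p^m\le1-mq+m^2q^2/2$ and $x_c^m-x_{c-1}^m\le m|I_1|=m(q-\lambda)$. Therefore

$$
Z_t-W_t\le\tfrac34m^2q^2-\tfrac12(p^m-u^m).
$$

Put $h=3nq^2$, so that $n(q+h)=\tau+3\tau^2<1/2$. If $u\le p-h$, then

$$
p^m-u^m\ge mh(p-h)^{m-1}\ge mh/2,
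$$

and hence $Z_t\le W_t$. So $Z_T-W_T$ is always at most $3\tau^2/4$, and it is positive only if some $U_i$ lies in $(p-h,p]$. That event has probability at most $nh=3\tau^2$. By optional stopping, if $ET\le\mu$ then

$$
P(D_T=D_n)=EZ_T\le w_n+\lambda ET+\tfrac94\tau^4\le1-\Delta_r+4\tau^4 .
$$

(iii) We first construct one rule that beats $L_n$ under every profile attaining $\Delta_r$.

Since $n\ge3$, the function $b=-B'$ is strictly increasing. By Lemma 4.1, each maximizing profile is an interval profile on $(p,1)$ with nonincreasing lengths. It is arbitrary below $p$. Define $\lambda$, $\Gamma$ and $w_m$ from it as in (ii). The values $w_m$ do not depend on the profile below $p$.

All $r$ intervals are nonempty, since otherwise splitting one would increase the sum in expression 2. Differentiating that sum in $x_c$, for $1\le c<r$, gives

$$
B(x_c)-B(x_{c+1})=|I_c|\,b(x_c)\ge B(x_{c-1})-B(x_c).
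$$

So $B$ drops at least as much over each $I_c$ as over $I_1$. Equivalently,

$$
\sum_{t<n}p^{t-1}\bigl(p^{n-t}+x_c^{n-t}-x_{c-1}^{n-t}\bigr)\ge\sum_{t<n}p^{t-1}x_1^{n-t}. \tag{7}
$$

Also, expression 6 gives

$$
x_1^{m+1}-w_{m+1}=p(x_1^m-w_m)+\sum_{c\ge2}|I_c|(1-x_c^m).
$$

Hence $x_1^m\ge w_m$ for all $m$, and $x_1^{n-1}-w_{n-1}\ge|I_2|(1-x_2)$. The last product is positive because $r\ge3$. The maximizing partitions form a compact set, so it is at least some $\gamma>0$ for all of them.

Let $T^-$ be the level rule with level $p-\eta$. Suppose it stops at $t<n$ on a value $u\le p$ of class $c$. It then agrees with $D_n$ with probability at least $u^{n-t}+x_c^{n-t}-x_{c-1}^{n-t}$, whereas $L_n$ continues with gain $w_{n-t}$. Therefore

$$
\Gamma(T^-)-\Gamma(L_n)\ge\int_{p-\eta}^p\sum_c\pi_c(u)\sum_{t<n}(p-\eta)^{t-1}\bigl(u^{n-t}+x_c^{n-t}-x_{c-1}^{n-t}-w_{n-t}\bigr)\,du .
$$

By expression 7, the right side is at least $\eta(\gamma-C\eta)$, where $C$ depends only on $n$. Fix $\eta\in(0,p)$ so that this is positive. Note that $ET^-<\mu$.

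Let $T^+$ act as $L_n$, except that it does not stop at step $n-1$ on a value in $(p,p+q/r]\subset I_1$. On such a value, stopping gains $x_1$ and continuing gains $1-\lambda=x_1$. Hence $\Gamma(T^+)=\Gamma(L_n)$, while $ET^+>\mu$.

Let $T'$ be the random mixture of $T^-$ and $T^+$ with $ET'=\mu$. It does not depend on the profile, and its disagreement is below $\Delta_r$ under every maximizing profile.

It remains to control the other profiles. The profiles form a weakly compact subset of $L^2$. For a rule that ignores the classes, the disagreement is the integral of $1-\langle\pi(u),\pi(v)\rangle$ against a density bounded by $n^2$. The corresponding integral operator is compact, so the disagreement is weakly continuous on the set of profiles.

The profiles under which $T'$ has disagreement at least $\Delta_r$ thus form a compact set containing no maximizer. On this set, the disagreement of $L_n$ is at most $\Delta_r-2\varepsilon$ for some $\varepsilon\in(0,1)$. Use $T'$ with probability $\varepsilon$ and $L_n$ otherwise. This rule has expected size $\mu$ and disagreement below $\Delta_r$ under every profile. Its supremum over profiles is attained, so $\delta_r<\Delta_r$. $\triangle$

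The level rule needs a quantile of $F$. This may be unavailable, for instance when the classifiers are i.i.d. only conditionally on the pattern and $F$ varies with the pattern. We therefore consider a fixed number of classifiers. The worst case changes form at one half of the ensemble.

**Proposition 4.4** *Let $1\le m<n$ and $k=m/n$.*

*(i) The maximum over profiles of $P(D_m\ne D_n)$ is*

$$
\Phi_r(k)=\begin{cases}\bigl(1-\frac1r\bigr)(1-k), & k\ge\frac12,\\[6pt] \displaystyle\max_{0=x_0\le\dots\le x_r=1}\ \sum_{c=1}^r(x_c-x_{c-1})\bigl(1-x_c^{(1-k)/k}\bigr), & k\le\frac12.\end{cases}
$$

*In particular, $\Phi_2(k)=(1-k)k^{k/(1-k)}$ for $k\le1/2$. The bound $\Phi_r(k)$ remains valid if the pairs are i.i.d. only given $X$, with continuous conditional distributions of the confidences.*

*(ii) Suppose that $r=2$ or $k\ge1/2$. If a stopping rule has $ET\le m$ under every common law of the i.i.d. pairs, then its supremum disagreement over these laws is at least $\Phi_r(k)$.*

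**Proof:** (i) Let $\beta=(1-k)/k$. The variables $\max_{i\le m}U_i^m$ and $\max_{i>m}U_i^m$ are independent. The first is uniform and the second has density $b(v)=\beta v^{\beta-1}$. The disagreement is therefore $J$ evaluated at the profile $u\mapsto\pi(u^{1/m})$, with $\alpha=0$.

The function $b$ is nonincreasing for $k\ge1/2$ and nondecreasing for $k\le1/2$. Also $\int_0^1vb(v)\,dv=1-k$. Lemma 4.1 gives the formula. For $r=2$ and $k\le 1/2$, the maximum of $x(1-x^\beta)$ is at $x^\beta=k$. The conditional statement follows by averaging over $X$.

(ii) We prove two lower bounds, which together cover the stated cases.

The first uses the Pareto mixture of uniform laws known from the secretary problem [2]. Let $\Theta$ have density $a\theta^{-a-1}$ on $(1,\infty)$, with $a>0$. Given $\Theta$, let the $V_i$ be i.i.d. uniform on $(0,\Theta)$. Let $Y_i$ be the image of $V_i$ under a fixed increasing bijection from $(0,\infty)$ to $(1/2,1)$. Take the classes uniform and independent of everything else.

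Given the first $t$ observations, with $v=\max_{i\le t}V_i$, the law of $\Theta$ is Pareto with index $a+t$ and lower end $\max(v,1)$. The conditional probability of $L_n^*\le t$ is the conditional mean of $(v/\Theta)^{n-t}$, which is at most $(t+a)/(n+a)$. Hence

$$
P(D_T\ne D_n)=\Bigl(1-\frac1r\Bigr)P(T<L_n^*)\ge\Bigl(1-\frac1r\Bigr)\frac{n-m}{n+a}.
$$

The supremum over the values of $\Theta$ is at least this average. Letting $a\to0$ gives $(1-\frac1r)(1-k)$.

For the second bound, let $\nu_1$ give class 1 with confidence uniform on $(\frac12,\frac34)$. Let $\nu_2$ give class 2 with confidence uniform on $(\frac34,1)$. Under the law $x\nu_1+(1-x)\nu_2$, the probability of stopping at $t$ having seen only class 1 is $x^tP_{\nu_1}(T=t)$. By Jensen's inequality,

$$
P(D_T\ne D_n)=E_{\nu_1}x^T-x^n\ge x^m-x^n.
$$

The maximum over $x\in(0,1)$ is $(1-k)k^{k/(1-k)}$. $\triangle$

Finally, we drop the assumption that the classifiers are identical. A *procedure* now chooses from its past observations which classifier to evaluate next and when to stop. It makes $T\ge1$ evaluations and returns the class of the most confident classifier evaluated, which we call the *leader*.

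**Proposition 4.5** *Let $r=2$, $k\in(0,1)$ and $n>2/k$. For any independent pairs $(Y_i,K_i)$ with known laws and continuously distributed confidences, there is a procedure with $ET\le kn$ and disagreement at most*

$$
1-k+k\log k+\frac{C_k}{\sqrt n},
$$

*where $C_k$ depends only on $k$. For some such ensemble, every procedure with $ET\le kn$ has disagreement at least $1-k+k\log k$.*

**Proof:** For the last statement take identical classifiers, for which the order is irrelevant. The argument of Proposition 4.3(i) with $x=k^{1/n}$ gives the lower bound $1-k-kn(1-k^{1/n})\ge1-k+k\log k$.

For the upper bound, fix $\lambda\in(0,1)$ and put $d_m=1-e^{-\lambda m}$. Suppose that $N=m+1$ classifiers remain. Let $\ell$ be the conditional probability of disagreement if we stop now, with $\ell=1$ before the first evaluation. Let $\ell_i$ be the value it would take after evaluating classifier $i$. The procedure stops if $\ell\le d_N$. Otherwise it evaluates a remaining classifier that maximizes $g_i=E(d_m-\ell_i)_+$, the expectation being conditional on the past. We claim that in the latter case

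$$
\max_i g_i\ge\lambda d_m-\lambda^2-4e^{\lambda n}\lambda^{3/2}. \tag{8}
$$

This is trivial for $m=0$, so let $m\ge1$. Put $\varepsilon=\sqrt\lambda$ and $d=(1-\varepsilon)^2d_m$. Let $y_0$ be the leader's confidence, or $0$ if there is no leader. Let $F_i$ be the distribution function of $Y_i$. Let $P_c(y)$ be the probability that the most confident remaining classifier has confidence above $y$ and class $c$. Set

$$
\theta=\inf\{y\ge y_0:\ \max(P_1(y),P_2(y))\le d\}.
$$

Write $\bar c$ for the class other than $c$. If classifier $i$ returns $(y,c)$ with $y>\theta$, it becomes the leader. Then $\ell_i$ is the probability that the best of the other remaining classifiers exceeds $y$ and has class $\bar c$. By independence,

$$
F_i(y)\,\ell_i\le P_{\bar c}(y)\le d. \tag{9}
$$

Suppose first that $F_i(\theta)\le1-\varepsilon$ for some remaining $i$. The event $F_i(Y_i)>1-\varepsilon$ has probability $\varepsilon$. On it, expression 9 gives $\ell_i\le(1-\varepsilon)d_m$. Thus $g_i\ge\varepsilon^2d_m=\lambda d_m$, and expression 8 holds.

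Suppose now that $F_i(\theta)>1-\varepsilon$ for all remaining $i$. Then $\theta>y_0$. With a leader this follows from $\ell>d_N>d$, and without one it follows from $F_i(0)=0$. By continuity, $\max_cP_c(\theta)=d$.

Put $S=P_1+P_2=1-\prod_iF_i$ and $\nu_{i,c}(dy)=P(Y_i\in dy,\,K_i=c)$. Then

$$
|dP_c|=(1-S)\sum_i\frac{\nu_{i,c}(dy)}{F_i(y)}.
$$

Using expression 9 and the inequality $d_mF_i\ge d$ above $\theta$, we get

$$
\sum_ig_i\ge\sum_{i,c}\int_\theta^1(d_mF_i-P_{\bar c})\frac{\nu_{i,c}(dy)}{F_i}\ge\sum_c\int_\theta^1(d-P_{\bar c})\frac{|dP_c|}{1-S}.
$$

Let $H=(d-P_1)(d-P_2)$. As $y$ decreases from $1$ to $\theta$, $H$ decreases from $d^2$ to $0$, and $S$ increases from $0$ to at least $d$. Along the way, $H\ge d(d-S)_+$. Integrating by parts along this path,

$$
\sum_ig_i\ge-\int\frac{dH}{1-S}=d^2+\int\frac{H\,dS}{(1-S)^2}\ge d^2+d\int_0^d\frac{d-z}{(1-z)^2}\,dz=f(d),
$$

where $f(z)=-z\log(1-z)$.

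The function $f$ is convex, with $f(d_m)=\lambda md_m$ and $f'(d_m)\le2e^{\lambda n}$. Since $d_m-d\le2\varepsilon d_m$, we have $f(d)\ge\lambda md_m-4\varepsilon e^{\lambda n}d_m$. Dividing by $N$ and using $d_m/N\le\lambda$ proves expression 8.

Define the *risk* of a state as the conditional disagreement of the procedure plus $\lambda$ times its expected number of further evaluations. Let $\eta=6e^{\lambda n}\lambda^{3/2}$. We show by induction that the risk with $N$ classifiers remaining is at most $\min(\ell,d_N)+N\eta$. This is clear if $N=0$ or if the procedure stops. Otherwise, by expression 8 and $\lambda+(1-\lambda)d_m\le d_N+\lambda^2/2$, the risk is at most

$$
\lambda+E\min(\ell_i,d_m)+m\eta=\lambda+d_m-g_i+m\eta\le d_N+N\eta.
$$

Taking $\lambda=s/n$, for each $s\in(0,n)$ we obtain a procedure with

$$
P(\text{disagreement})+s\,\frac{ET}{n}\le1-e^{-s}+\frac{6s^{3/2}e^s}{\sqrt n}. \tag{10}
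$$

Let $\varphi(\kappa)$ be the infimum of the disagreement subject to $ET\le\kappa n$. Procedures can be mixed, so $\varphi$ is convex and nonincreasing on $[1/n,\infty)$, with values in $[0,1]$ and $\varphi(1)=0$. At $k$ it has a supporting line of slope $-s$, where $0\le s\le1/(k-1/n)\le2/k<n$. If $s=0$, then $\varphi(k)=0$. Otherwise expression 10 gives

$$
\varphi(k)\le1-e^{-s}-sk+\frac{6(2/k)^{3/2}e^{2/k}}{\sqrt n}.
$$

Since $1-e^{-s}-sk\le1-k+k\log k$ for all $s$, we may take $C_k=7(2/k)^{3/2}e^{2/k}$. $\triangle$

We can now answer the questions of section 2. The worst-case disagreement of the level rule is the Riemann sum in expression 2. With two classes no rule of the same expected size guarantees less. With more classes and $n\ge3$ some rule does, but the improvement is at most $4\tau^4$, while the disagreement is of order $\tau^2$ for small $\tau$. If the distribution is unknown, saving a small fraction $1-k$ of the evaluations costs a disagreement linear in $1-k$ instead of quadratic. For two classes, non-identical independent classifiers with known laws are asymptotically no harder in the worst case, provided we choose their order.

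## 5 Numerical examples

Table 1 evaluates the limits of our formulas as $n\to\infty$, for two classes. No simulation is involved. The expected fraction of classifiers evaluated is $k=(1-e^{-\tau})/\tau$. Given $j\ge1$ exceedances, the first is the largest with probability $1/j$, as in [5]. Hence

$$
\lim_{n\to\infty}P(L_n<L_n^*)=e^{-\tau}\sum_{j\ge2}\Bigl(1-\frac1j\Bigr)\frac{\tau^j}{j!}.
$$

Table 1: Limiting values for two classes

| $\tau$ | 0.5 | 1 | 3 |
|---|---|---|---|
| Expected fraction evaluated, $k$ | 0.787 | 0.632 | 0.317 |
| Probability of missing the most confident classifier | 0.048 | 0.147 | 0.539 |
| Minimax disagreement with $F$ known, $1-k+k\log k$ | 0.025 | 0.078 | 0.319 |
| Minimax disagreement with $F$ unknown, $\Phi_2(k)$ | 0.107 | 0.184 | 0.401 |

Two features stand out:

- a bound based only on the position of the maximum overstates the worst-case disagreement by a factor between about 1.7 and 2;
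- knowing $F$ matters most when the required disagreement is small, and at $\tau=0.5$ it improves the guarantee more than fourfold.

## 6 Conclusion

Taking the classes into account, for continuously distributed confidences, we obtained:

- the sharp bound on a change of decision under the level rule, for i.i.d. classifiers and all $n$ and $r$;
- minimaxity of that rule for two classes, and its failure, by a bounded amount, for $r\ge3$ and $n\ge3$;
- the sharp bound for a fixed number $m$ of i.i.d. classifiers, which is minimax for unknown distributions if $r=2$ or $m\ge n/2$;
- the worst-case limit $1-k+k\log k$ for independent two-class ensembles with known laws and adaptive order.

For $r\ge3$, the exact minimax value remains open when $F$ is known, and also when $F$ is unknown and $m<n/2$.
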